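# ACTIVE LEARNING: LPDR SAMPLING MAKES THE DISAGREEMENT COEFFICIENT AN ADDITIVE COST IN REALIZABLE LINEAR CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The standard guarantee for active learning under an arbitrary distribution is a product: about $\theta p$ labels for a model with $p$ parameters and disagreement coefficient $\theta$. This paper shows that sampling by the least probable disagreement region (LPDR) turns the product into a sum for multiclass linear classifiers. With noise-free labels and any input distribution, $\tilde O(\theta+p)$ labels suffice for error $\epsilon$, where the hidden factor depends polylogarithmically on an inverse margin moment of the target. Without any margin condition, $\tilde O(\theta+p^2)$ labels suffice. Here $\theta$ is the coefficient of the class, maximized over centers and over radii down to $\epsilon/\tilde O(p^2)$. The algorithm evaluates LPDR, which is hard in the worst case. When the target is drawn from a known Gaussian, a polynomial-time algorithm attains an additive bound in expectation. Additivity fails for general VC classes, and it fails for linear classifiers if $\theta$ is measured only at the target.

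## 1 INTRODUCTION

An active learner receives a large unlabeled pool and pays only for the labels it requests. The most widely used measure of how much it can save is the disagreement coefficient $\theta$ (Hanneke, 2007). For a class of dimension $p$, disagreement-based learning reaches error $\epsilon$ with $\tilde O(\theta p)$ labels under any distribution (Cohn et al., 1994; Hanneke, 2014).

This product can be wasteful. For halfspaces through the origin under an isotropic log-concave distribution on $\mathbb R^d$, it gives $\tilde O(d^{3/2})$, whereas querying close to the decision boundary needs only $\tilde O(d)$ labels (Balcan et al., 2007; Balcan & Long, 2013). The improvement relies on the geometry of those distributions, since Euclidean closeness says little about an arbitrary one.

Anonymous (n.d.) proposed a notion of closeness that is meaningful for every distribution and any number of classes. The *least probable disagreement region* (LPDR) of a sample is the smallest probability mass on which the classifier must change in order to change its prediction on that sample. Their support for LPDR sampling is experimental, and they give no label complexity bound.

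This paper gives such a bound by reading LPDR as a guarantee of *movement*. If a sample is misclassified, every classifier that corrects it differs from the current one by at least its LPDR. When samples are queried with probability inversely proportional to LPDR, each label therefore moves the classifier, in expectation, by roughly a $1/\theta$ fraction of its error. A short test checks that each movement is an improvement. A failed test supplies a counterexample for a few labels, and a linear classifier can be trained so that few counterexamples ever occur. The two costs add. There are four contributions.

1. For any class that can be retrained within the class with at most $M$ mistakes, LPDR sampling needs $\tilde O(\theta+M)$ noise-free labels (Theorem 1).
2. For multiclass linear classifiers under any distribution, this gives $\tilde O(\theta+p)$ labels under a weak margin condition, and $\tilde O(\theta+p^2)$ without it (Theorem 2).
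3. For targets drawn from a known Gaussian, hypothesis sampling gives an additive bound in expectation, in polynomial time and without evaluating LPDR (Theorem 3).
4. The coefficient in these bounds involves centers other than the target, and this is unavoidable. In terms of the target's coefficient alone, halfspaces can require the product up to a logarithm (Theorem 4).

## 2 RELATED WORK

Several kinds of label complexity bound are known. *Disagreement-based* bounds have the form $\tilde O(\theta p)$ (Hanneke, 2014), although the lower bound of Raginsky & Rakhlin (2011) for noisy labels is a sum of a dimension term and a disagreement term. *Refined coefficients*, such as the inverse splitting index (Dasgupta, 2005) and the coefficient of Zhang & Chaudhuri (2014), can be smaller than $\theta$. They are still multiplied by the dimension, so those bounds are incomparable with the ones proved here. *Margin-based* learning attains the optimal dependence on dimension, but under structural assumptions such as log-concavity (Balcan & Long, 2013). *Bayesian and greedy* methods have guarantees under nearly uniform distributions (Freund et al., 1997), or guarantees of product form (Gonen et al., 2013; Tosh & Dasgupta, 2017). *Membership queries* give $\tilde O(d)$ for halfspaces (Hopkins et al., 2020), but they require labels of synthetic points. Sharma (2026) studies when a pool can replace them. *LPDR* was developed further by Cho et al. (2024) as the least disagree metric, with a consistency theorem for its estimator.

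The ingredients used below have precedents. Query probabilities that decrease with the cost of flipping a prediction appear in Beygelzimer et al. (2010) and Ailon et al. (2014). Comparing two classifiers where they disagree is standard (Balcan et al., 2010). Angluin (1988) obtains counterexamples by sampling and pays separately for each one. The mistake bounds of Section 3.3 follow Maass & Turán (1994) and Hellerstein et al. (1996). Algorithm 2 combines committee disagreement with expected error reduction (Roy & McCallum, 2001), applied to the average diameter of Tosh & Dasgupta (2017). The new step is to use LPDR to pay for all counterexamples together.

## 3 LPDR AND THE DISAGREEMENT COEFFICIENT

This section defines the quantities in the bounds, relates them to their values on a pool, and specifies how the classifier is retrained.

### 3.1 Definition of LPDR

Let $\mathcal D$ be a distribution on $\mathcal X$ and let $\mathcal H$ be a class of maps $\mathcal X\to\{1,\dots,K\}$. Labels are given by an unknown target $h^*\in\mathcal H$. Measurability is assumed throughout. The disagree metric and the LPDR are

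$$\rho(g,h):=\mathbb P_{X\sim\mathcal D}[g(X)\ne h(X)],\qquad L_h(x):=\inf\{\rho(g,h):g\in\mathcal H,\ g(x)\ne h(x)\},$$

with $\inf\emptyset=\infty$. For all $g,h\in\mathcal H$,

$$L_g(x)\le L_h(x)+\rho(g,h).\tag{1}$$

This is the triangle inequality if $g(x)=h(x)$. Otherwise $L_g(x)\le\rho(g,h)$.

The disagreement coefficient at $h$, and that of the class as introduced by Hanneke (2007), can be written as

$$\theta_h(r):=\sup_{t\ge r}\frac{\mathbb P[L_h(X)\le t]}{t},\qquad \bar\theta(r):=\sup_{h\in\mathcal H}\theta_h(r).$$

Theorems 1 and 2 need only a localized version, in which centers far from the target are examined at coarse scales:

$$\theta(\epsilon,M):=\sup_{h\in\mathcal H}\theta_h\!\left(\frac{\max\{\epsilon,\rho(h,h^*)\}}{M}\right).$$

The definition and Eq. 1 give

$$\theta(\epsilon,M)\le\min\big\{\bar\theta(\epsilon/M),\ (M+1)\,\theta_{h^*}(\epsilon)\big\}.\tag{2}$$

The *linear class* consists of the maps $h_W(x)=\arg\max_a\langle w_a,x\rangle$ on $\mathbb R^d$, with ties going to the smallest index. It has $p=Kd$ parameters, and it describes the last layer of a network with fixed features. Each set $\{W:h_W(x)=y\}$ is convex. Since $N$ linear forms on $\mathbb R^p$ have at most $(2N+1)^p$ sign patterns, the class has at most $(K^2m)^p$ labelings of $m$ points.

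### 3.2 Empirical LPDR

For a pool $\mathcal P$ of $m$ points, $\tilde\rho$, $\tilde L$ and $\tilde\theta$ denote the quantities above under the uniform distribution on $\mathcal P$. The first two can be evaluated without labels.

**Lemma 1** *There is a universal constant $C_0$ with the following property. Let $\mathcal H$ be the linear class and $t_0,\delta\in(0,1/2]$. Let $\mathcal P$ consist of $m\ge C_0t_0^{-1}\big(p\ln(p/t_0)+\ln(1/\delta)\big)$ independent draws from $\mathcal D$. With probability at least $1-\delta$, for all $g,h\in\mathcal H$ and $r\ge t_0$,*

$$\rho(g,h)\le2\tilde\rho(g,h)+t_0,\qquad \tilde\theta_h(r)\le12\,\theta_h(6r)+1.$$

Appendix B.1 proves Lemma 1.

### 3.3 Retraining with Few Mistakes

A *retraining rule* $\mathrm{Train}$ maps each sequence of correctly labeled pool points to a hypothesis in $\mathcal H$ that fits them.

**Property 1** (mistake bound $M$) *If every point of a sequence is misclassified by the hypothesis trained on the preceding points, then the sequence has length at most $M$.*

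For a linear target with $\|W^*\|_F=1$, define the margin

$$\gamma(x):=\min_{b\ne h^*(x)}\frac{\langle w^*_{h^*(x)}-w^*_b,\,x\rangle}{\|x\|},\qquad\gamma(0):=0.$$

**Lemma 2** *For the linear class on a pool of size $m$, the following hold.*

1. *There is a retraining rule with mistake bound $3p\ln(4/\gamma)$ whenever all pool points have margin at least $\gamma>0$.*
2. *There is a retraining rule with mistake bound $p(p+1)\ln(K^2m)$ for every target.*

Appendix B.2 proves Lemma 2.

## 4 LPDR-BASED ACTIVE LEARNING

This section presents two algorithms. The first uses LPDR and works for every target. The second uses sampled hypotheses and works for Gaussian targets.

### 4.1 Algorithm with LPDR

Algorithm 1 runs in stages, and stage $r$ reduces the pool error from $r$ to $r/2$. During that stage, a random pool point is queried with probability

$$q(x):=\frac rM\cdot\frac{\mathbb I[\tilde L_{\hat h}(x)\le r]}{\max\{\tilde L_{\hat h}(x),\,r/M\}},\tag{3}$$

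where $\hat h$ is the current classifier. A retrained classifier replaces $\hat h$ only after passing a test on the points where the two disagree. The parameters are

$$J=\lceil\log_2(1/\epsilon)\rceil,\qquad\lambda=\lceil\ln(30J/\delta)\rceil,\qquad\ell=\lceil4\ln(4M/\delta)\rceil.$$

**Algorithm 1** LPDR sampling with tested updates

```
Input: pool P, retraining rule Train, integer M ≥ 1, ε, δ

Procedure:
S ← empty sequence;  ĥ ← Train(S)
for r = 1, 1/2, ..., 2^{-(J-1)} do
  for 4λM/r steps do
    draw x uniformly from P
    with probability q(x), query its label y
    if x was queried and y ≠ ĥ(x) then
      repeat
        append (x, y) to S;  h ← Train(S)
        test: query ℓ independent uniform points of {z ∈ P : h(z) ≠ ĥ(z)}
        if h misclassifies one of them, let (x, y) be that labeled point
      until h is correct on all ℓ test points
      ĥ ← h
return ĥ
```

**Theorem 1** *Let $\mathcal H$ be any class, $\mathcal P$ any pool, $h^*\in\mathcal H$, and $\epsilon,\delta\in(0,1/2]$. Suppose that $\mathrm{Train}$ satisfies Property 1. With probability at least $1-\delta$, Algorithm 1 returns $\hat h\in\mathcal H$ with $\tilde\rho(\hat h,h^*)\le\epsilon$ and requests at most*

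$$8\lambda J(1+\ln M)\,\tilde\theta(\epsilon,M)+(M+1)\,\ell$$

*labels.*

Appendix A.1 proves Theorem 1. The algorithm does not need to know the disagreement coefficient.

Each evaluation of $\tilde L$ is one constrained empirical risk minimization. For halfspaces this is NP-hard in general (Johnson & Preparata, 1978). The proof also allows any estimate between $\tilde L/\alpha$ and $\tilde L$, at the price of a factor $\alpha$ in the first term.

### 4.2 Label Complexity for Linear Classifiers

Below, $\tilde O$ hides polylogarithmic factors in $p$, $1/\epsilon$, $1/\delta$ and, where they appear, $M$ and $A$.

**Theorem 2** *There is a universal constant $C$ with the following property. Let $\mathcal H$ be the linear class, $\mathcal D$ any unknown distribution, $h^*\in\mathcal H$, and $\epsilon,\delta\in(0,1/2]$. Choose $M$ in either of two ways.*

1. *If $\mathbb E[\gamma(X)^{-1/2}]\le A$ for a known $A\ge1$, let $M=\lceil Cp\ln(Ap/(\epsilon\delta))\rceil$.*
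2. *With no further assumption, let $M=\lceil Cp^2\ln(p/(\epsilon\delta))\rceil$.*

*Run Algorithm 1 with parameters $\epsilon/3$ and $\delta/3$, and the corresponding rule of Lemma 2, on an i.i.d. pool of size $\tilde O(pM/\epsilon)$. With probability at least $1-\delta$, it returns $\hat h$ with $\rho(\hat h,h^*)\le\epsilon$ after*

$$O\!\left(\big(\theta(\epsilon,M)+1\big)\,\log M\,\log\frac1\epsilon\,\log\frac{\log(2/\epsilon)}{\delta}\;+\;M\log\frac M\delta\right)$$

*labels. This is $\tilde O(\bar\theta(\epsilon/M)+p)$ in the first case and $\tilde O(\bar\theta(\epsilon/M)+p^2)$ in the second.*

Appendix A.2 proves Theorem 2. By Eq. 2, the first bound never exceeds the classical product $\theta_{h^*}(\epsilon)\,p$ by more than logarithmic factors. It is $\tilde O(p)$ whenever $\bar\theta(\epsilon/M)=\tilde O(p)$.

The margin condition is weak, since $A$ enters only through its logarithm. Take any distribution with $X\ne0$ almost surely, and add $\mathcal N(0,\sigma^2I)$ noise to any unit-norm target, where $\sigma\le1$. A Gaussian variable $Z$ with variance $2\sigma^2$ and arbitrary mean has $\mathbb E|Z|^{-1/2}=O(\sigma^{-1/2})$. By Markov's inequality, the perturbed target satisfies the condition with $A=\mathrm{poly}(p,1/\sigma,1/\delta)$ with probability $1-\delta$.

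The first case extends to bounded noise if unlabeled data are unlimited. Suppose each label is independently correct with probability at least $(1+\beta)/2$. Let $\gamma$ be the pool margin fixed in Appendix A.2, and let $Q$ be the label bound above. Samples whose direction is within $\gamma/2$ of that of a pool point share its clean label, and almost surely infinitely many such samples arrive. A majority vote over $O(\beta^{-2}\log(Q/\delta))$ of them replaces each query.

### 4.3 Algorithm with Disagree Ratio

Anonymous (n.d.) avoid evaluating LPDR by counting disagreements among Gaussian perturbations of the weights. Sampling of this kind also gives an additive bound when the target is itself such a perturbation.

Let $\pi$ be $\mathcal N(W_0,\sigma^2I)$ conditioned on the labels seen so far. Define the *disagree ratio* and its average by

$$D(x):=\mathbb P_{W,W'\sim\pi}[h_W(x)\ne h_{W'}(x)],\qquad G:=\frac1m\sum_{x\in\mathcal P}D(x),$$

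where $W$ and $W'$ are independent. Let $R(x)$ be the expected decrease of $G$ caused by querying $x$, and let $H_0:=p\ln(K^2m)$.

**Algorithm 2** Sampling with the disagree ratio

```
Input: pool P, prior N(W₀, σ²I), ε

Procedure:
while G > ε do
  query the point x ∈ P that maximizes s(x) = D(x)/H₀ + R(x)/G
  condition π on the answer
return h_W with W drawn from π
```

**Theorem 3** *Let $\mathcal P$ be any pool, $\epsilon\in(0,1/2]$, and $W^*\sim\mathcal N(W_0,\sigma^2I)$ with $W_0$ and $\sigma>0$ known. Algorithm 2 returns $\hat h$ with $\mathbb E\,\tilde\rho(\hat h,h^*)\le\epsilon$, and its expected number of queries is*

$$O\!\left(\Big(\sup_h\tilde\theta_h(\epsilon/H_0)\,\log\frac{H_0}\epsilon+H_0\Big)\log\frac1\epsilon\right).$$

*For rational inputs, a randomized implementation has the same guarantees and runs in time polynomial in the input length and $1/\epsilon$.*

Appendix A.3 proves Theorem 3. By Lemma 1, the bound is $\tilde O(\bar\theta(\epsilon/H_0)+p)$ with high probability over an i.i.d. pool of size $\tilde O(p^2/\epsilon)$. No margin condition is needed.

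The proof links the two quantities of Anonymous (n.d.). Once all disagree ratios are below $1/10$, the classifier $\hat h$ at the mean of $\pi$ satisfies

$$R(x)\ge\tfrac1{32}\,D(x)\,\tilde L_{\hat h}(x)\tag{4}$$

whenever $D(x)>0$. The disagree ratio measures the chance that a label is a surprise, and LPDR bounds from below how much the surprise teaches.

## 5 EXAMPLES AND LOWER BOUNDS

### 5.1 Results for Log-concave Mixtures

**Corollary 1** *Let $K=2$. Let $\mathcal D$ be a mixture, with arbitrary weights, of $k$ centered log-concave distributions whose covariances have condition number at most a known $\kappa$. Then every linear target is learned with $\tilde O(d+k\sqrt d)$ noise-free labels, with polylogarithmic dependence on $\kappa$.*

Appendix B.3 proves Corollary 1. The product bound for these distributions is $\tilde O(kd^{3/2})$. For $k=1$, the corollary recovers the rate of Balcan & Long (2013), up to logarithms, from the disagreement coefficient and a margin moment alone.

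### 5.2 Lower Bounds

For two classes, both terms of $\bar\theta+d$ are necessary. The uniform distribution on $N$ points of a circle, written in homogeneous coordinates, has $\bar\theta\le N$ and requires $\Omega(N)$ labels for error below $1/(2N)$ (Dasgupta, 2004). The uniform distribution on the sphere has $\bar\theta=O(\sqrt d)$ (Hanneke, 2007) and requires $\Omega(d\log(1/\epsilon))$ labels (Kulkarni et al., 1993).

The next theorem shows that centers other than the target must be taken into account.

**Theorem 4** *Let $n\ge k\ge48\log_2n$ be integers with $n\ge2$. Put $N=n^2$, $d=4k+1$ and $\Theta=48N\log_2N$. There are a distribution on $\mathbb R^d$ and a finite set $\mathcal C$ of binary linear classifiers such that:*

1. *$\theta_h(r)\le\Theta$ for all $h\in\mathcal C$ and all $r>0$, with LPDR taken over all linear classifiers.*
2. *If a pool-based learner reaches error below $1/\Theta$ within $Q$ labels with probability at least $1/2$ for every target in $\mathcal C$, then $Q\ge kN/6=\Omega(\Theta d/\log\Theta)$.*

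Appendix A.4 proves Theorem 4. Taking $n$ to be a large power of $k$ rules out any general bound of the form $\tilde O(\theta_{h^*}+\mathrm{poly}(d))$.

The set $\mathcal C$ is also a hypothesis class in its own right, with VC dimension at most $d$ and $\bar\theta\le\Theta$. Hence the mistake bound in Theorem 1 cannot be replaced by a polynomial in the VC dimension.

## 6 CONCLUSION

This paper shows that LPDR sampling with tested updates makes the disagreement coefficient an additive cost. For realizable multiclass linear classification under any distribution, the label complexity is $\tilde O(\bar\theta+p)$ under a weak margin condition and $\tilde O(\bar\theta+p^2)$ in general. For two classes the first bound is optimal in these parameters up to logarithms.

Three questions are not settled here. The first is whether $p^2$ can be reduced to $p$ without a margin condition. The second is whether polynomial time is possible for worst-case targets. The third concerns networks whose hidden layers are retrained: Theorem 1 applies to them, but this paper gives no mistake bound for them.

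## REFERENCES

N. Ailon, R. Begleiter, and E. Ezra. Active learning using smooth relative regret approximations with applications. *JMLR*, 15, 2014.

D. Angluin. Queries and concept learning. *Machine Learning*, 2, 1988.

Anonymous. Active learning: Sampling in the least probable disagreement region. Manuscript under double-blind review, n.d.

M.-F. Balcan, A. Broder, and T. Zhang. Margin based active learning. In *COLT*, 2007.

M.-F. Balcan, S. Hanneke, and J. Wortman Vaughan. The true sample complexity of active learning. *Machine Learning*, 80, 2010.

M.-F. Balcan and P. M. Long. Active and passive learning of linear separators under log-concave distributions. In *COLT*, 2013.

A. Beygelzimer, D. Hsu, J. Langford, and T. Zhang. Agnostic active learning without constraints. In *NeurIPS*, 2010.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

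S. J. Cho, G. Kim, J. Lee, J. Shin, and C. D. Yoo. Querying easily flip-flopped samples for deep active learning. In *ICLR*, 2024.

D. Cohn, L. Atlas, and R. Ladner. Improving generalization with active learning. *Machine Learning*, 15, 1994.

S. Dasgupta. Analysis of a greedy active learning strategy. In *NeurIPS*, 2004.

S. Dasgupta. Coarse sample complexity bounds for active learning. In *NeurIPS*, 2005.

Y. Freund, H. S. Seung, E. Shamir, and N. Tishby. Selective sampling using the query by committee algorithm. *Machine Learning*, 28, 1997.

A. Gonen, S. Sabato, and S. Shalev-Shwartz. Efficient active learning of halfspaces: An aggressive approach. *JMLR*, 14, 2013.

S. Hanneke. A bound on the label complexity of agnostic active learning. In *ICML*, 2007.

S. Hanneke. Theory of disagreement-based active learning. *Foundations and Trends in Machine Learning*, 7, 2014.

L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins. How many queries are needed to learn? *Journal of the ACM*, 43, 1996.

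M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Point location and active learning: Learning halfspaces almost optimally. In *FOCS*, 2020.

D. S. Johnson and F. P. Preparata. The densest hemisphere problem. *Theoretical Computer Science*, 6, 1978.

S. R. Kulkarni, S. K. Mitter, and J. N. Tsitsiklis. Active learning using arbitrary binary valued queries. *Machine Learning*, 11, 1993.

L. Lovász and S. Vempala. Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. In *FOCS*, 2006.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 2007.

W. Maass and G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, vol. 1, 1994.

M. Raginsky and A. Rakhlin. Lower bounds for passive and active learning. In *NeurIPS*, 2011.

N. Roy and A. McCallum. Toward optimal active learning through Monte Carlo estimation of error reduction. In *ICML*, 2001.

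D. Sharma. When can unlabeled data pools replace membership queries? arXiv:2610.41001, 2026.

C. Tosh and S. Dasgupta. Diameter-based active learning. In *ICML*, 2017.

C. Zhang and K. Chaudhuri. Beyond disagreement-based agnostic active learning. In *NeurIPS*, 2014.

## A PROOFS OF THEOREMS

Two standard facts are used repeatedly.

**Fact 1** *If $\pi$ has a log-concave density on $\mathbb R^p$, then every convex set of measure greater than $1-1/e$ contains the mean of $\pi$.*

This follows by separation from Grünbaum's inequality, which states that every halfspace containing the mean has measure at least $1/e$ (Lovász & Vempala, 2007).

**Fact 2** *Let $U$ be a sum of indicators whose conditional expectations, given the past, always sum to at most a constant $B$. Then $\mathbb P[U\ge2B+a]\le e^{-a}$.*

This follows from $\mathbb E e^U\le e^{(e-1)B}$ and Markov's inequality.

### A.1 Proof of Theorem 1

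Write $\mathrm{err}(h):=\tilde\rho(h,h^*)$.

*Cost of the tests.* Outside the inner loop, $\hat h=\mathrm{Train}(S)$. Hence every point appended to $S$ is misclassified by the hypothesis trained on the preceding points. Each appended point is followed by one test. By Property 1 there are at most $M$ tests, and they use at most $M\ell$ labels.

Suppose an update is triggered by a point $x$. Every candidate $h$ in that update fits $x$, so $h(x)\ne\hat h(x)$. The test set is therefore nonempty, and

$$\tilde\rho(h,\hat h)\ge\tilde L_{\hat h}(x).$$

*Accepted updates are improvements.* Call a test *misleading* if $h$ passes although it is correct on less than $3/4$ of the set where it disagrees with $\hat h$. The probability that some test is misleading is at most $M(3/4)^\ell\le\delta/4$.

If $h$ passes a test that is not misleading, then $\hat h$ is wrong on at least $3/4$ of that set, and $h$ is wrong on at most $1/4$ of it. Thus an update triggered by $x$ satisfies

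$$\mathrm{err}(\hat h)-\mathrm{err}(h)\ge\tfrac12\tilde\rho(h,\hat h)\ge\tfrac12\tilde L_{\hat h}(x).\tag{5}$$

In particular, the error does not increase while no test is misleading.

*Each stage halves the error.* Fix a stage $r$, and let $n=4\lambda M/r$. Let $x_i$ be the point drawn at step $i$, and let $\hat h_i$ be the classifier at the start of that step. Define

$$g_i:=\frac{\max\{\tilde L_{\hat h_i}(x_i),\,r/M\}}{r}$$

if $x_i$ is queried and misclassified, and $g_i:=0$ otherwise. By Eq. 3, $0\le g_i\le1$.

Let $I_i$ be the indicator that no test before step $i$ was misleading and that $r/2<\mathrm{err}(\hat h_i)\le r$. Suppose $I_i=1$. Every misclassified point $x$ has $\tilde L_{\hat h_i}(x)\le\mathrm{err}(\hat h_i)\le r$, because $h^*$ changes its prediction. For such a point, the query probability multiplied by the resulting value of $g_i$ is exactly $1/M$. Hence

$$\mathbb E[g_i\mid\text{past}]=\frac{\mathrm{err}(\hat h_i)}M>\frac r{2M}.$$

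Since $e^{-g}\le1-g/2$ on $[0,1]$, it follows that $\mathbb E[I_ie^{-g_i}\mid\text{past}]\le e^{-r/(4M)}$. Therefore

$$\mathbb E\prod_{i=1}^nI_ie^{-g_i}\le e^{-\lambda}.\tag{6}$$

Let $F_r$ be the event that no test is ever misleading, the stage starts with error at most $r$, and it ends with error above $r/2$. On $F_r$, every $I_i$ equals $1$ and the error falls by less than $r/2$ during the stage. By Eq. 5, the LPDRs of the triggering points sum to less than $r$. There are at most $M$ such points, so

$$\sum_ig_i\le\frac1r\Big(r+M\cdot\frac rM\Big)=2.$$

By Eq. 6, $\mathbb P[F_r]\le e^{2-\lambda}\le\delta/(4J)$.

The initial error is at most $1$. So with probability at least $1-\delta/2$, the error is at most $r$ throughout each stage $r$, and the final error is at most $2^{-J}\le\epsilon$.

*Cost of LPDR sampling.* For $0<t_0\le r$ and any $L\in[0,\infty]$,

$$\frac{\mathbb I[L\le r]}{\max\{L,t_0\}}=\frac{\mathbb I[L\le r]}r+\int_{t_0}^r\frac{\mathbb I[L\le t]}{t^2}\,dt.\tag{7}$$

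Consider a step of stage $r$ at which $\mathrm{err}(\hat h)\le r$. Since also $r>\epsilon$, the fraction of pool points with $\tilde L_{\hat h}\le t$ is at most $\tilde\theta(\epsilon,M)\,t$ for every $t\ge r/M$. Average Eq. 7 over the pool with $t_0=r/M$. This shows that the step queries its point with probability at most

$$\frac rM(1+\ln M)\,\tilde\theta(\epsilon,M).$$

Over all such steps of all stages, these probabilities sum to at most $B:=4\lambda J(1+\ln M)\tilde\theta(\epsilon,M)$. By Fact 2, these steps make at most $2B+\ell$ queries outside the tests, with probability at least $1-\delta/4$.

On the event of probability $1-\delta/2$ found above, every step is of this kind. Adding the $M\ell$ test labels completes the proof. ∎

### A.2 Proof of Theorem 2

Let $t_0=\epsilon/(3M)$, and let $m$ be the smallest pool size allowed by Lemma 1 with confidence parameter $\delta/3$. Then $m=\tilde O(pM/\epsilon)$ and $\ln m=O(\ln(pM/(\epsilon\delta)))$.

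In the first case, put $\gamma=(\delta/(3Am))^2$. Markov's inequality gives $\mathbb P[\gamma(X)<\gamma]\le A\sqrt\gamma=\delta/(3m)$. So all pool points have margin at least $\gamma$ with probability at least $1-\delta/3$. The first rule of Lemma 2 then has mistake bound $O(p\ln(ApM/(\epsilon\delta)))$, which is at most $M$ when $C$ is large enough.

In the second case, the second rule has mistake bound $O(p^2\ln(pM/(\epsilon\delta)))$, which is again at most $M$ when $C$ is large enough.

Assume that the conclusion of Lemma 1 holds. For $h\in\mathcal H$, let $r=\max\{\epsilon/3,\tilde\rho(h,h^*)\}/M$. Then $r\ge t_0$ and $\max\{\epsilon,\rho(h,h^*)\}\le3Mr$. Since $\theta_h$ is nonincreasing,

$$\tilde\theta_h(r)\le12\,\theta_h(6r)+1\le12\,\theta(\epsilon,M)+1.$$

Hence $\tilde\theta(\epsilon/3,M)\le12\,\theta(\epsilon,M)+1$, and Theorem 1 gives the stated number of labels. It also gives $\tilde\rho(\hat h,h^*)\le\epsilon/3$, so $\rho(\hat h,h^*)\le2\epsilon/3+t_0\le\epsilon$. The three failure probabilities sum to at most $\delta$. ∎

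### A.3 Proof of Theorem 3

The distribution $\pi$ is the posterior of $W^*$. It is a Gaussian restricted to a convex set of positive measure, so it is log-concave. Given the labels, the output and the target are independent draws from $\pi$. The expected error therefore equals the expected final value of $G$, which is at most $\epsilon$.

Put $t_0=\epsilon/H_0$ and

$$Z:=\sup_h\frac1m\sum_{x\in\mathcal P}\frac1{\max\{\tilde L_h(x),t_0\}}.$$

By Eq. 7 with $r=1$, $Z\le(1+\ln(1/t_0))\sup_h\tilde\theta_h(t_0)$.

*Some point has a large score.* The claim is that, whenever $G>\epsilon$,

$$s_{\max}:=\max_xs(x)\ge\frac1{32\max\{H_0,Z\}}.\tag{8}$$

Let $\nu_x$ be the distribution of the label of $x$ under $\pi$, so that $D(x)=1-\|\nu_x\|^2$. Let $\nu_{z\mid x,y}$ be the distribution of the label of $z$ given that $x$ has label $y$. Then

$$R(x)=\frac1m\sum_{z\in\mathcal P}\sum_y\nu_x(y)\,\|\nu_{z\mid x,y}-\nu_z\|^2\ge0.\tag{9}$$

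If some $D(x)\ge1/10$, then $s(x)\ge1/(10H_0)$ and Eq. 8 holds.

Otherwise, every $z$ has a label of probability at least $\|\nu_z\|^2>9/10$. By Fact 1, the classifier $\hat h$ at the mean of $\pi$ predicts this label.

Fix $x$ and a label $y\ne\hat h(x)$ with $\nu_x(y)>0$. Let $h$ be the classifier at the mean of $\pi$ conditioned on $h_W(x)=y$. This conditional distribution is log-concave, so Fact 1 gives $h(x)=y$. Hence $\tilde\rho(h,\hat h)\ge\tilde L_{\hat h}(x)$.

At each $z$ with $h(z)\ne\hat h(z)$, Fact 1 also gives $\nu_{z\mid x,y}(\hat h(z))\le1-1/e$. For these $z$,

$$\|\nu_{z\mid x,y}-\nu_z\|\ge\frac1e-\frac1{10}>\frac14.$$

Substituting in Eq. 9 yields $R(x)\ge\big(1-\nu_x(\hat h(x))\big)\tilde L_{\hat h}(x)/16$. Since $D(x)\le2\big(1-\nu_x(\hat h(x))\big)$, this proves Eq. 4.

Now $G/H_0>t_0$, so every $x$ with $D(x)>0$ has $s(x)\ge D(x)\max\{\tilde L_{\hat h}(x),t_0\}/(32G)$. Thus for all $x$,

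$$D(x)\le\frac{32\,G\,s_{\max}}{\max\{\tilde L_{\hat h}(x),t_0\}}.$$

Averaging over the pool gives $1\le32Zs_{\max}$, which proves Eq. 8.

*A potential decreases.* Let $\mathrm{Ent}$ be the Shannon entropy of the labeling of the pool under $\pi$, so that $0\le\mathrm{Ent}\le H_0$. Define

$$\Psi:=\frac{\mathrm{Ent}}{H_0}+\ln(G+\epsilon).$$

Querying $x$ lowers $\mathrm{Ent}$ in expectation by the entropy of $\nu_x$. This is at least $D(x)$, because $-\ln u\ge1-u$. By Jensen's inequality, the query lowers $\ln(G+\epsilon)$ in expectation by at least $R(x)/(G+\epsilon)\ge R(x)/(2G)$.

Hence each query lowers $\Psi$ in expectation by at least $s_{\max}/2$. The range of $\Psi$ has length at most $\ln(2e/\epsilon)$. By Eq. 8, the expected number of queries is at most $64\max\{H_0,Z\}\ln(2e/\epsilon)$.

*Implementation.* Only the constants in this argument change if the algorithm stops only when $G\le\epsilon/2$, continues only when $G\ge\epsilon/4$, and queries a new point of score at least $s_{\max}/2$. There are at most $m$ rounds.

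Since $\tilde L\ge1/m$, we have $Z\le m$, so $s_{\max}=\Omega(1/(H_0+m))$. The quantities $D$, $G$ and $R$ are Lipschitz functions of the joint label probabilities of pairs of pool points. For $R$ this holds because $a\mapsto\sum_ia_i^2/\sum_ia_i$ is $2$-Lipschitz in the $\ell_1$ norm on nonnegative vectors. Estimates of these probabilities with inverse-polynomial additive error therefore suffice.

A Gaussian restricted to a full-dimensional rational polyhedron can be sampled within total variation $\eta$ in time polynomial in the input length and $1/\eta$ (Lovász & Vempala, 2006). Polynomially many samples make all estimates accurate except with probability $\epsilon/(4m)$. This exception adds at most one to the expected number of queries and at most $\epsilon/4$ to the expected error. Drawing the output within total variation $\epsilon/4$ keeps the expected error at most $\epsilon$. ∎

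### A.4 Proof of Theorem 4

The targets will be the words of an error-correcting code. Each symbol is a vertex of a polytope, and each informative sample asks whether one symbol has one particular value.

*The code.* Let $\Lambda\subset\mathbb R^4$ be the product of two copies of the polygon $\mathrm{conv}\{(a,a^2):a=1,\dots,n\}$. It has $2n$ facets and $N$ vertices, and distinct vertices are at distance at least $1$. Put $j=\lfloor k/(12\log_2N)\rfloor$, so that $j\ge k/(24\log_2N)\ge1$.

Choose a prime $s\in(4k,8k]$. Let $B$ be the $4j\times4k$ integer matrix with entries $c^{\,i}\bmod s$, for $0\le i<4j$ and $1\le c\le4k$. Any $4j$ columns are independent modulo $s$, and hence over $\mathbb R$. Split vectors in $\mathbb R^{4k}$ into $k$ blocks of length $4$. Every nonzero vector in $\ker B$ then has more than $j$ nonzero blocks.

By compactness and homogeneity, there is $\zeta\in(0,1/2)$ with the following property:

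$$u\in\ker B,\ \ \max_i\|u_i\|\ge\tfrac12\quad\Longrightarrow\quad\|u_i\|>\zeta\ \text{ for more than }j\text{ blocks}.\tag{10}$$

As $v=(v_1,\dots,v_k)$ ranges over the $N^k$ tuples of vertices of $\Lambda$, each coordinate of $Bv$ takes at most $32k^2N\le N^3$ values. So $Bv$ takes at most $N^{12j}\le2^k$ values. Fix a value $b$ attained by at least $(N/2)^k$ tuples, and call these tuples *codewords*.

*The distribution.* Let $E=\{(w_0,u)\in\mathbb R\times\mathbb R^{4k}:Bu=w_0b\}$. Samples are linear functionals on $E$, represented as vectors in $E\subset\mathbb R^d$. A weight vector acts on them only through its projection onto $E$. A sample is *positive* if its value is nonnegative. Each block $i$ has two kinds of samples.

- For each facet inequality $\langle f,\cdot\rangle\le f_0$ of $\Lambda$, the *facet sample* $f_0w_0-\langle f,u_i\rangle$ has weight $j$.
- For each vertex $v'$, choose an inequality $\langle g,\cdot\rangle\ge g_0$ that holds at $v'$ and at no point of $\Lambda$ farther than $\zeta$ from $v'$. The *vertex sample* $(i,v')$ is $\langle g,u_i\rangle-g_0w_0$, and it has weight $1$.

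The total weight is $T=kN+2nkj\le2kN$, so $T/j\le\Theta$. Let $\mathcal D$ be the normalized weight, and let $\mathcal C$ consist of the classifiers $(1,v)$ for codewords $v$. The classifier $(1,v)$ is positive on all facet samples. Among vertex samples, it is positive exactly on the $k$ samples $(i,v_i)$.

*Proof of statement 1.* Fix a codeword $v$, with classifier $h$. Suppose $w=(w_0,u)\in E$ disagrees with $h$ on weight less than $j$. Then $w$ is positive on all facet samples. Since $\Lambda$ is bounded and full-dimensional, either $w=0$, or $w_0>0$ and $u_i/w_0\in\Lambda$ for all $i$. The zero vector disagrees with $h$ on weight $k(N-1)\ge j$. So we may assume $w_0=1$.

Suppose $w$ is positive on some $(i,v')$ with $v'\ne v_i$. Then $u-v\in\ker B$ and $\|u_i-v_i\|\ge1-\zeta>1/2$. By Eq. 10, $w$ is negative on more than $j$ of the samples $(i',v_{i'})$, which is a contradiction.

Thus only the $k$ samples $(i,v_i)$ can have $L_h<j/T$, and every sample has $L_h\ge1/T$. It follows that $\mathbb P[L_h(X)\le t]/t\le\max\{k,T/j\}\le\Theta$ for all $t>0$.

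*Proof of statement 2.* Distinct codewords differ in more than $j$ blocks, so their classifiers are at distance more than $2j/T\ge2/\Theta$. Any output is therefore within $1/\Theta$ of at most one target.

By averaging, fix the unlabeled data and the learner's randomness so that it succeeds on at least half of $\mathcal C$. Facet queries and repeated queries have predictable answers, so they can be omitted. The remaining answers form a binary string of length at most $Q$ with at most $k$ positive entries. These strings are prefix-free, and they determine the output.

Let $Q'=\max\{Q,k\}$. Padding the strings with negative answers to length $Q'$ gives

$$\frac12\Big(\frac N2\Big)^k\le\sum_{i\le k}\binom{Q'}i\le\Big(\frac{eQ'}k\Big)^k.$$

Since $k\ge48$, this gives $Q'\ge kN/6$. As $kN/6>k$, it follows that $Q\ge kN/6$. ∎

## B PROOFS OF AUXILIARY RESULTS

### B.1 Proof of Lemma 1

The relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) implies the following. For a family of sets with growth function $\Pi$, with probability at least $1-\delta/2$, every set has probability at most twice its empirical frequency plus $4\ln(8\Pi(2m)/\delta)/m$.

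The sets $\{g\ne h\}$ have $\Pi(2m)\le(2K^2m)^{2p}$. This proves the first inequality when $C_0$ is large enough.

Fix one particular pool for which the first inequality holds, and select one hypothesis for each of its labelings. The result is a deterministic $t_0$-cover $\mathcal H_0$ of $(\mathcal H,\rho)$ of size at most $(K^2m)^p$.

Return to the random pool. By Fact 2 and a union bound, for all $h_0\in\mathcal H_0$ and all positive integer multiples $u$ of $t_0$,

$$\frac1m\#\{x\in\mathcal P:L_{h_0}(x)\le u\}\le2\,\mathbb P[L_{h_0}(X)\le u]+t_0.\tag{11}$$

The sets do not change once $u\ge1$, so the failure probability is at most $(K^2m)^p\lceil1/t_0\rceil e^{-mt_0}\le\delta/2$.

Let $h\in\mathcal H$ and $t\ge t_0$. Choose $h_0\in\mathcal H_0$ within $t_0$ of $h$, and a multiple $u\in[4t,5t]$ of $t_0$. If $\tilde L_h(x)\le t$, the first inequality gives $L_h(x)\le3t$, and Eq. 1 gives $L_{h_0}(x)\le u$. Conversely, $L_{h_0}(x)\le u$ implies $L_h(x)\le6t$. By Eq. 11,

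$$\frac1m\#\{x\in\mathcal P:\tilde L_h(x)\le t\}\le2\,\mathbb P[L_h(X)\le6t]+t.$$

Dividing by $t$ and taking the supremum over $t\ge r$ gives the second inequality. ∎

### B.2 Proof of Lemma 2

*Statement 1.* Let $V$ be the convex set of matrices with $\|W\|_F\le2$ that fit the sequence, and output the classifier at its centroid. The set $V$ contains the ball of radius $\gamma/2$ around $W^*$, because a change of that size alters each normalized score difference by at most $\gamma/\sqrt2$. The centroid lies in $V$, so it fits the sequence.

After a mistake, the new set is a convex subset of $V$ that excludes the centroid. By Fact 1, its volume is at most $(1-1/e)\mathrm{vol}(V)$. After $M$ mistakes, $(\gamma/4)^p\le(1-1/e)^M$, which gives $M\le3p\ln(4/\gamma)$.

*Statement 2.* Let $V$ be the set of linear labelings of the pool that fit the sequence. Call a pair $(x,y)$ *settled* if more than a $1-1/(p+1)$ fraction of $V$ gives $x$ the label $y$.

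By a union bound, any $p+1$ settled pairs are fitted by a common labeling. The sets $\{W:h_W(x)=y\}$ are convex in $\mathbb R^p$, so Helly's theorem gives one $W$ that fits all settled pairs. Output $h_W$. It fits the sequence, since all pairs of the sequence are settled.

A correctly labeled pair that $h_W$ misclassifies is not settled. Each mistake therefore multiplies $|V|$ by at most $1-1/(p+1)$. Since $1\le|V|\le(K^2m)^p$, there are at most $p(p+1)\ln(K^2m)$ mistakes. ∎

### B.3 Proof of Corollary 1

Balcan & Long (2013) prove that halfspaces through the origin have $\bar\theta(t)=O(\sqrt d\log(2/t))$ for $t\in(0,1]$ under every isotropic log-concave distribution. The coefficient is invariant under invertible linear maps, so the bound holds for each mixture component.

Let component $i$ have weight $\alpha_i>0$, probability measure $\mathbb P_i$, and LPDR $L^{(i)}$. Then $L_h\ge\alpha_iL_h^{(i)}$, and hence

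$$\mathbb P[L_h(X)\le t]\le\sum_i\alpha_i\,\mathbb P_i\big[L_h^{(i)}(X)\le t/\alpha_i\big]=O\big(k\sqrt d\;t\log(2/t)\big).$$

It remains to bound the margin moment. A one-dimensional log-concave density with variance $1$ is bounded by $1$ (Lovász & Vempala, 2007). For any unit vector $w$, Hölder's inequality therefore gives

$$\mathbb E_i\left[\Big(\frac{\|X\|}{|\langle w,X\rangle|}\Big)^{1/2}\right]\le\big(\mathbb E_i\|X\|^2\big)^{1/4}\big(\mathbb E_i|\langle w,X\rangle|^{-2/3}\big)^{3/4}=O\big((\kappa d)^{1/4}\big).$$

The first case of Theorem 2 applies with $A=O((\kappa d)^{1/4})$ to every target with a nonzero normal vector.

The only other target is the constant classifier produced by ties. Every other target gives each label probability at least $1/e$, by Grünbaum's inequality. So $O(\log(1/\delta))$ random labels recognize the constant target in advance. ∎
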